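# Tight Update-Time Bounds for Wait-Free Strongly Linearizable Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

With compare&swap (CAS), a wait-free linearizable snapshot can be updated in a constant number of steps. We show that this is impossible under strong linearizability. For deterministic wait-free strongly linearizable snapshots shared by $n$ processes, the optimal worst-case update time is $\Theta(\log n)$ using read, write, swap and CAS on objects of any size. It is $\Theta(\log n/\log w)$ if *arbitrary* read-modify-write operations on single $w$-bit words are also allowed, where $\log n\le w\le n$. The lower bounds hold however slow scans are and however much memory is used.

We prove amortized lower bounds of the same order for two further deterministic obstruction-free objects. One is a strongly linearizable queue. The other is a collection of versioned CAS objects whose snapshots are taken in constant time and can be read by any process without writing to shared memory. This last bound needs only ordinary linearizability.

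Our matching snapshot algorithm supports the versioned CAS interface of Wei et al. and takes a snapshot with one read. It uses unbounded arrays and counters, CAS and, for the second bound, fetch&or.

## 1 Introduction

Snapshots let a query see a consistent state of a concurrent data structure while updates continue. Every update pays for this ability, whether or not a query is running, so update time is a central measure of a snapshot algorithm. Wei, Ben-David, Blelloch, Fatourou, Ruppert and Sun [24] showed how to add snapshots to a collection of CAS objects so that both updating and taking a snapshot cost $O(1)$ steps.

Their algorithm has an unusual feature. An update appends a version to a list, reads a global clock, and then stamps the version with the time it read. Suppose it pauses just before stamping, and a snapshot is taken. If the update resumes first, it belongs to the snapshot. If a reader arrives first, the reader stamps the version with a later time, and the update is excluded. So the scheduler can choose the contents of a snapshot *after it has been taken*.

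Linearizability [14] permits this. *Strong linearizability* [12] does not, since it requires the linearization to grow only by appending operations. The stronger condition is what lets an implementation replace an atomic object in a randomized program under an adaptive scheduler. It also preserves security hyperproperties, and it follows from any correctness proof by forward simulation [5].

Can snapshots have both constant-time updates and strong linearizability? We show that they cannot, for any instructions that act on single words of polylogarithmic size, and we determine the exact cost. All our results concern deterministic implementations for $n$ processes. The *CAS model* provides read, write, swap and CAS on objects of unbounded size. The *RMW($w$) model* adds $w$-bit objects with arbitrary operations, where $\log n\le w\le n$.

| Wait-free snapshot | CAS model | RMW($w$) model |
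|---|---|---|
| Linearizable [18, 24] | $O(1)$ | $O(1)$ |
| Strongly linearizable (Theorems 6 and 10) | $\Theta(\log n)$ | $\Theta(\log n/\log w)$ |

**Table 1.** Optimal worst-case number of steps per update.

The lower bounds in Table 1 are not trade-offs between updates and scans. They assume only that scans terminate. To our knowledge, they are the first separation in step complexity between linearizability and strong linearizability when CAS is available.

***Erasing Operations.*** Usually, a process that has not heard of an operation can leave that operation's fate to be settled later. Strong linearizability removes this freedom. Once an update ordered after a scan has finished, the result of the scan is fixed. We show that the scanner and that one updater must then be aware, between them, of every update in the result. Otherwise we can erase such an update from the execution without changing the result.

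It remains to keep awareness from spreading. With instructions like fetch&add, the response to one step can depend on all $n$ processes. Our adversary picks a small random set of operations and delays the processes aware of them. A $w$-bit word can then certify the presence of only a few operations. Half of the processes move in every round and none is discarded, so the adversary can outlast any scan.

***Contributions.*** In both models, we prove:

- The lower bounds of Table 1. They extend to strongly linearizable versioned CAS objects and sets with wait-free range queries (Section 5.1).
- Amortized lower bounds for obstruction-free versioned CAS objects with fast snapshots, if they are strongly linearizable *or* if any process can read a snapshot without writing. Thus the helping done by readers in [24] is necessary for its time bounds. A similar bound holds for enqueues on strongly linearizable obstruction-free queues (Section 5.2).
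- A strongly linearizable implementation of snapshots and versioned CAS objects with optimal update time. It does not reclaim memory (Section 6).

## 2 Related Work

Snapshot objects go back to Afek et al. [1]. Jayanti [18] gave a linearizable one with $O(1)$-step updates and linear-time scans. The interface of Wei et al. [24] separates taking a snapshot from reading it. Later algorithms for such interfaces improve space or reading time [7, 8, 19].

Golab, Higham and Woelfel [12] introduced strong linearizability and observed that standard universal constructions satisfy it. Negative results have therefore concentrated on primitives weaker than CAS. Denysyuk and Woelfel [10] ruled out wait-free strongly linearizable snapshots from registers, although lock-free ones exist [10, 22]. Attiya, Castañeda and Enea [4] extended the impossibility to window registers and test&set. From these proofs we borrow the observation that a completed operation can fix the response of a pending one.

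With CAS, there are strongly linearizable lists and queues [15] and constant-time LL/SC objects [21]. Attiya, Castañeda and Enea [3] built a one-step strongly linearizable snapshot from a fetch&add object that holds the whole array. Theorem 6 shows that constant update time requires such an object to have $n^{\Omega(1)}$ bits.

Round-based adversaries that limit awareness are due to Jayanti [16] and were developed by Attiya and Hendler [6]. Our scheduling of reads, writes, swaps and CASes follows this work. Hendler and Khait [13] showed that, with read, write and CAS, $f$-step scans force $\Omega(\log(n/f))$-step updates. That bound vanishes for linear-time scans. Chan, Giakkoupis and Woelfel [9] proved a lower bound for recoverable mutual exclusion with arbitrary $w$-bit operations. We share their idea of hiding a process behind two step sequences that leave the same word value. Their adversary keeps a shrinking set of processes hidden, whereas ours must run indefinitely.

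Sulimany, Cory and Petrank [23] showed, under structural assumptions on the algorithm, that reads of a component's *current* value must write to shared memory. Theorem 8 concerns reads of a *snapshot*, and needs no such assumptions.

Our algorithm propagates updates up a tree by repeated refreshes [2, 17] and keeps a log at each node [20]. The $O(\log n)$ upper bound is essentially a consequence of those ideas. The new part is handling a node of degree $\Theta(\sqrt w)$ in $O(1)$ wait-free steps. Packing many small counters into one word comes from sequential partial-sum structures [11].

## 3 Snapshots and Strong Linearizability

There are $n$ asynchronous deterministic processes and any number of base objects. A *step* applies one operation to one base object, and local computation is free. The CAS model has only *wide* objects, which hold values of any size and support read, write, swap and CAS. The RMW($w$) model also has *$w$-bit* objects, which have at most $2^w$ states and any deterministic operations. Logarithms are base 2 unless indicated, and $\log n\le w\le n$. Throughout,

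$$\lambda=8 \text{ in the CAS model},\qquad \lambda=132w^2 \text{ in the RMW}(w)\text{ model}.$$

An operation is *wait-free* if it always finishes in finitely many of its own steps. It is *obstruction-free* if it finishes whenever it runs alone for long enough.

**Definition 1 (Snapshot, Camera and Versioned CAS Objects).** A *snapshot object* has one component per process, initially 0. The operation `update(k)` sets the caller's component to $k$, and `scan()` returns all components.

A *camera* [24] has a collection of associated *versioned CAS objects*. On each of them, `vRead` and `vCAS` behave as read and CAS. The camera's `takeSnapshot()` returns a handle $ts$. Afterwards, any process may call $O$.`readSnapshot`($ts$), on an object $O$ that existed before that snapshot, to get the value $O$ had when the snapshot was taken.

A *linearization* of an execution is a legal sequential history consisting of its complete operations, with their responses, and some of its pending ones. It must respect the order of non-overlapping operations.

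**Definition 2 (Strong Linearizability [12]).** An implementation is *strongly linearizable* if each finite execution $E$ can be assigned a linearization $L(E)$ so that $L(E)$ is a prefix of $L(E')$ whenever $E$ is a prefix of $E'$.

In the lower bounds, each process runs a fixed sequence of operations, its *program*. Its *current operation* is the first one it has not completed. An operation is invoked with its first step and responds with its last. (An operation with no steps is given a dummy read.) An execution is thus determined by a sequence of process names. A *configuration* consists of the states of the base objects (the *memory*) and of the processes. The state of a process includes its entire history.

## 4 Erasing Operations

***Rounds.*** At the start of a round, we declare some of the processes that have a current operation to be *active*. Let $Q_R$ be the set of active processes whose next step is on base object $R$. A *block on $R$* is a sequence of distinct members of $Q_R$, each taking one step. A *round* consists of one block $\alpha_R$, possibly empty, for each $R$. Different blocks involve different processes and objects, so their order does not matter.

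***Awareness.*** A *labeling* $A$ gives each process and each base object a finite set of operations. If $x\in A(p)$, we say $p$ is *aware* of $x$, and likewise for objects. The adversary chooses the labels, subject to the following condition.

**Definition 3 (Sound Round).** Consider a round with labelings $A$ before it and $A'$ after it, where $A\subseteq A'$ pointwise. The round is *sound* if the following hold for every operation $x$ and base object $R$.

- **(S1)** If $x\in A'(R)$, then $x\in A'(p)$ for all $p\in Q_R$.
- **(S2)** If $x\notin A'(R)$, there is a *substitute* block on $R$ that
  1. contains no process $p$ with $x\in A(p)$,
  2. leaves $R$ in the same state as $\alpha_R$ does, and
  3. leaves each $p\in Q_R$ with $x\notin A'(p)$ in the same state as $\alpha_R$ does.

A substitute may use processes that do not appear in $\alpha_R$. For example, one increment of a counter can stand in for another.

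A *labeled execution* is a sequence of sound rounds from the initial configuration, with labelings $A_j$ before and $A'_j$ after round $j$. We require that $A'_j\subseteq A_{j+1}$, and that $A_j(p)$ contains the current operation of each process $p$ active in round $j$. Let $C_j$ be the configuration after round $j$, and let $A'_0$ be empty.

For a set $P$ of processes, let $\sim_P$ be the smallest equivalence relation on reachable configurations such that $C\sim_P D$ whenever

- **(E1)** $D$ is obtained from $C$ by one step of a process outside $P$, or
- **(E2)** $C$ and $D$ have the same memory and agree on the states of the processes in $P$.

Equivalent configurations always agree on $P$, but their memories may be very different.

**Lemma 4 (Erasure).** *Suppose that after round $r$ of a labeled execution, no process in $P$ is aware of operation $x$. Then $C_r\sim_P D$ for some reachable configuration $D$ in which $x$ has not been invoked.*

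An operation is *born* in the first round at whose start it is the current operation of an active process.

**Lemma 5 (Slow Spread).** *Suppose the active processes of each round, and at most one designated process among them, are chosen in any way based on the execution so far. There is a labeled execution, of any desired length, in which:*

1. *in each round, the designated process and at least half of the other active processes take a step; and*
2. *for all $j$ and $k$, after round $j$ each process and each base object is aware of at most $\lambda^k$ operations born in rounds $j-k+1,\dots,j$.*

Both lemmas are proved in Appendix A. They hold for every implementation, whatever its correctness condition.

## 5 Lower Bounds

### 5.1 Wait-free Snapshots

**Theorem 6.** *In any strongly linearizable snapshot implementation whose scans are wait-free and whose updates take at most $t$ steps, $2\lambda^{12t+1}\ge n-1$. Hence $t=\Omega(\log n)$ in the CAS model and $t=\Omega(\log n/\log w)$ in the RMW($w$) model.*

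*Proof.* Let $m=n-1$ and suppose $m>2\lambda^{12t+1}$. Each of $m$ updaters runs `update(1)`, `update(2)`, and so on. The remaining process $q$ runs one scan $S$. A vector *contains* the $k$-th update of a process if that process's component is at least $k$.

Apply Lemma 5 with the updaters always active. Process $q$ is active and designated from round $6t+1$ until $S$ finishes. It moves in each of these rounds, so $S$ does finish. Let $E_j$ be the execution through round $j$.

In any $6t$ consecutive rounds, at least $m$ updates are both born and completed. Indeed, the updaters take at least $3tm$ steps in these rounds. Each updater spends at most $t$ of them on an update born earlier, and at most $t$ on an update left unfinished. At least $tm$ steps remain, and each update accounts for at most $t$.

Let $a>6t$ be the least index such that $S$ appears in $L(E_a)$. Let $V$ be its response there, and let $r=a+6t$. We choose:

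- a set $X$ of $m$ updates born and completed in rounds $a-6t,\dots,a-1$. They appear in $L(E_{a-1})$, so they precede $S$, and $V$ contains them.
- an update $y$ born and completed in rounds $a+1,\dots,r$, by some process $p$. It does not appear in $L(E_a)$, so it follows $S$, and $V$ does not contain it.

After round $r$, each of $p$ and $q$ is aware of at most $\lambda^{12t+1}$ members of $X$. So there is an $x\in X$ of which neither is aware. Let $P=\{p,q\}$.

In every configuration $C\sim_P C_r$, update $y$ is complete and $S$ has been invoked. Let $\mathrm{view}(C)$ be the response of $S$ if $q$ runs alone from $C$, or its actual response if $S$ has finished. For any execution $E$ ending in such a $C$, we claim

$$\mathrm{view}(C)=V \iff S \text{ appears in } L(E) \text{ before } y, \text{ with response } V. \tag{1}$$

Let $E'$ extend $E$ by the solo run of $q$, so that $L(E)$ is a prefix of $L(E')$. This gives the implication from right to left. Conversely, if $S$ returns $V$ in $E'$, it precedes $y$ in $L(E')$, because $V$ does not contain $y$. Since $y$ is complete in $E$, the prefix $L(E)$ includes $y$, and hence $S$.

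The right side of (1) depends only on the prefix of $L(E)$ ending at $y$. This prefix is the same for $E$ and for any extension of $E$. So the property $\mathrm{view}(C)=V$ is preserved by (E1) in both directions. It is also preserved by (E2), since a solo run of $q$ depends only on the memory and the state of $q$. It holds at $C_r$, and therefore at every $C\sim_P C_r$.

By Lemma 4, it holds at a configuration in which $x$ has not been invoked. No later update of the same process has been invoked there either. Yet $S$ returns a vector containing $x$, which contradicts linearizability. ∎

If scans take at most $s$ steps, then $r\le 12t+s$, so programs of $12t+s$ updates suffice. The bound then also applies to implementations that support only $n(12t+s)$ operations.

**Corollary 7.** *The same worst-case lower bounds hold for*

1. *`vCAS`, in any strongly linearizable camera implementation with wait-free `takeSnapshot` and `readSnapshot`; and*
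2. *`insert`, in any strongly linearizable set with a wait-free query, such as a range query, that can return all keys.*

*Proof.* It suffices to implement the programs used in Theorem 6. For (1), process $i$ performs `update(k)` as `vCAS(k-1,k)` on its own object. A scan takes a snapshot and reads every object from it, and is linearized at its `takeSnapshot`. For (2), process $i$ inserts the key $kn+i$, and a scan is one query. Both linearizations inherit the prefix property. ∎

### 5.2 Amortized Bounds

When snapshots are fast, the cost appears on average, in an execution where no two updates touch the same versioned object.

**Theorem 8.** *Consider an obstruction-free camera implementation in which `takeSnapshot` takes at most $s$ steps when run alone. Suppose that it is either*

- *(a) strongly linearizable, or*
- *(b) linearizable, with a `readSnapshot` that never changes the memory.*

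*Let $m=n-3$. Some execution consisting of at most $m$ `vCAS` operations, on distinct objects, has at least $\frac m4\lfloor\log_\lambda\frac{m}{2s}\rfloor$ steps.*

*Proof.* For $1\le i\le m$, process $p_i$ runs $O_i$.`vCAS(0,1)`, where $O_i$ is initially 0. Process $q$ runs one `takeSnapshot`. Two more processes $z,z'$ are kept idle, and $P=\{q,z,z'\}$.

Let $r=\lfloor\log_\lambda(m/2s)\rfloor$, which we may assume is positive. Run $r$ rounds of Lemma 5, in which the unfinished $p_i$ are active. Then add $q$'s operation to its label and let it run alone, one step per round. When $q$ accesses $R$, set $A'(q)=A'(R)=A(q)\cup A(R)$. Such a round is sound, with the block as its own substitute. At the end, $q$ holds a handle $ts$ and is aware of at most $s\lambda^r\le m/2$ of the `vCAS` operations.

For a configuration $C$ equivalent to the final one, let $z$ run alone from $C$ and call `readSnapshot`($ts$) on every $O_i$. Let $\mathrm{view}(C)$ be the vector it obtains. Clearly (E2) preserves the view. To see that (E1) does too, let $D$ follow $C$ by a step of some $p_i$.

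In case (a), the view is determined by the prefix of the linearization ending at the completed `takeSnapshot`. Extending the execution does not change this prefix.

In case (b), first let $z'$ read the whole snapshot from $C$, obtaining $U$. This does not change the memory. If $z$ reads next, it obtains $\mathrm{view}(C)$. If $p_i$ takes its step and then $z$ reads, $z$ obtains $\mathrm{view}(D)$. By linearizability, both vectors equal $U$.

Every `vCAS` completed in the first $r$ rounds is reflected in the view. If $q$ were unaware of one, Lemma 4 would give a configuration whose view reflects an operation that was never invoked. So at most $m/2$ are completed. Each of the $r$ rounds therefore has at least $m/2$ active processes, and at least $m/4$ steps. ∎

**Theorem 9.** *Let $m=n-1$. Every strongly linearizable obstruction-free FIFO queue has an execution consisting of at most $m$ enqueues that has at least $\frac m4\lfloor\log_\lambda\frac m2\rfloor$ steps.*

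*Proof.* Let $m$ processes each enqueue their own name, and keep a process $z$ idle. Run $r=\lfloor\log_\lambda(m/2)\rfloor$ rounds of Lemma 5 with the unfinished enqueuers active. As above, it suffices to show that at most $\lambda^r$ enqueues complete.

Suppose some do. Let $y$, by process $p$, be the last completed one in the linearization, and let $P=\{p,z\}$. For $C\sim_P C_r$, let $\mathrm{view}(C)$ be the items that $z$ dequeues, running alone from $C$, up to and including the item of $y$. This is preserved by (E2). For any execution $E$ ending in $C$, it lists the items in the prefix of $L(E)$ ending at $y$, so it is preserved by (E1).

The view includes the item of every completed enqueue. By Lemma 4, $p$ must be aware of all these enqueues, so there are at most $\lambda^r$ of them. ∎

By contrast, an enqueue on the linearizable queue of Herlihy and Wing [14] takes two steps.

## 6 A Strongly Linearizable Implementation

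We keep the version lists of [24] and replace the global clock with a tree. Each value of the root's counter permanently identifies a set of updates, so taking a snapshot is a single read.

***The Clock Tree.*** The tree has degree $d$, height $h=\lceil\log_d n\rceil$, and a leaf for each process. Any extra leaves are unused. In the CAS model $d=2$, and in the RMW($w$) model $d=\max(2,\lfloor\sqrt w/2\rfloor)$. The children $c$ of a node have positions $\mathrm{pos}(c)\in\{0,\dots,d-1\}$.

Every node has a counter `cur`, initially 0, which is its current *version*. At a leaf, it counts the updates of that process. Each non-root node $c$ has an array `Box` of write-once slots, each holding a version of $c$. Initially `Box[0]` is 0 and the other slots are $\bot$.

Version $v$ of an internal node $u$ selects one filled slot $g_c(v)$ of each child $c$. From one version to the next, each $g_c$ grows by at most one. A child can run far ahead of its parent, because a slot is filled with whatever version the child has reached.

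***Encoding a Version.*** Let $\mathrm{bit}(c,j)=2^{(j\bmod 2d)d+\mathrm{pos}(c)}$. Version $v$ is stored in a write-once entry $u$.`Log[v]` with two fields:

- `bits`, equal to $\sum_c \mathrm{bit}(c,g_c(v)+1)$; and
- `full`, equal to $g_c(v)$ for the one child with $\mathrm{pos}(c)=v\bmod d$.

Initially `Log[0]` encodes $g_c(0)=0$, and the other entries are $\bot$. Let `rot` rotate a string of $2d^2$ bits by $d$ places, taking $\mathrm{bit}(c,j)$ to $\mathrm{bit}(c,j+1)$.

***Advancing a Node.*** A refresh has no time to inspect all $d$ children. Instead, filled slots are announced in an array `Req` of initially zero words, each serving $d$ consecutive versions. An announcement can arrive too late, but only if the node has advanced by about $d$ versions. To cover that case, each refresh also inspects one child, in round-robin order. When $d=2$, Line 18 is omitted.

```
 1 index(u, v, c):                        // returns g_c(v)
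 2   v0 = v - ((v - pos(c)) mod d)
 3   b = (v0 > 0) ? u.Log[v0].full : 0
 4   return the g in [b, b+d) with bit(c,g+1) set in u.Log[v].bits

 5 refresh(u):
 6   v = u.cur;  H = u.Log[v].bits
 7   F = H and u.Req[v div d]
 8   c = child with pos(c) = (v+1) mod d;  g = index(u, v, c)
 9   if c.Box[g+1] != ⊥: { F = F or bit(c,g+1);  g = g+1 }
10   CAS(u.Log[v+1], ⊥, <bits: (H xor F) or rot(F), full: g>)
11   CAS(u.cur, v, v+1)

12 push(c):                               // u is the parent of c
13   repeat twice:
14     j = index(u, u.cur, c) + 1
15     k = c.cur;  CAS(c.Box[j], ⊥, k)
16     v = u.cur
17     if index(u, v, c) < j:
18       for B in {v div d, (v div d)+1}: fetch&or(u.Req[B], bit(c,j))
19       refresh(u);  refresh(u);  refresh(u)

20 propagate(p): for each non-root c from leaf(p) upward: push(c)

21 count(v, p):                           // v is a version of the root
22   for each edge (u,c) from the root to leaf(p): v = c.Box[index(u,v,c)]
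23   return v
```
**Algorithm 1.** The clock tree.

***The Snapshot Object.*** For its $k$-th update, process $p$ writes the new value to `Val[p][k]`, sets its leaf's counter to $k$, and calls `propagate(p)`. Initially `Val[p][0]` is 0. A scan reads $ts$ from the root's counter and computes `count(ts,p)` for all $p$ in one traversal of the tree. It returns the values `Val[p][count(ts,p)]`.

***The Versioned CAS Object.*** Each object has a pointer `VHead` to a list of nodes, newest first. In place of a timestamp, a node records its `owner` and a sequence number `seq`. The initial node has `seq` = 0, any owner, and `done` = true. Process $p$ keeps a private count `k_p` of the nodes it has installed on all objects.

```
24 commit(x):
25   if x.done: return
26   CAS(leaf(x.owner).cur, x.seq-1, x.seq)
27   propagate(x.owner);  x.done = true

28 vRead():  x = VHead;  commit(x);  return x.val

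29 vCAS(old, new):                        // by process p
30   x = VHead;  commit(x)
31   if x.val != old: return false
32   if new == old: return true
33   y = new node(val: new, nextv: x, owner: p, seq: k_p+1, done: false)
34   if CAS(VHead, x, y): { k_p = k_p+1;  commit(y);  return true }
35   commit(VHead);  return false

36 takeSnapshot():  return root.cur

37 readSnapshot(ts):
38   x = VHead
39   while count(ts, x.owner) < x.seq: x = x.nextv
40   return x.val
```
**Algorithm 2.** Camera and versioned CAS objects.

***Correctness.*** The following theorem matches Theorems 6 and 8.

**Theorem 10.** *Both implementations are wait-free and strongly linearizable. Here $h=O(\log n)$ in the CAS model and $h=O(\log n/\log w)$ in the RMW($w$) model.*

- *`update`, `vCAS` and `vRead` take $O(h)$ steps.*
- *`scan` takes $O(n)$ steps, and `takeSnapshot` is one read.*
- *`readSnapshot` performs only reads. It takes $O((k+1)h)$ steps, where $k$ is the number of successful `vCAS` operations on the object since the snapshot.*

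The proof appears in Appendix B. It rests on the following property of the tree.

**Lemma 11.**

1. *For each value $ts$ that the root's counter has taken, `count(ts,p)` always returns the same number. This number is nondecreasing in $ts$. It is at most the value of $p$'s leaf counter at the time the root's counter became $ts$.*
2. *If $p$'s leaf counter is at least $k$ when `propagate(p)` begins, then `count(root.cur,p)` $\ge k$ when it ends.*

Call a list node $x$ *committed* when `count(root.cur, x.owner)` $\ge$ `x.seq`. The linearization points of Algorithm 2 are as follows.

- **(L1)** A `vCAS` that installs a node $y$ is linearized at the step that commits $y$.
- **(L2)** Suppose a `vRead` reads $x$ from `VHead`, or a `vCAS` does so on Line 30 and the test on Line 31 or 32 holds. It is linearized at that read if $x$ is already committed, and otherwise at the step that commits $x$.
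- **(L3)** Suppose any other `vCAS` reads $x$ on Line 30, and a different operation installs the next node $y$ after $x$. It is linearized at the step that commits $y$.
- **(L4)** A `takeSnapshot` or `readSnapshot` is linearized at its last step.

When several operations are linearized at one step, those of type (L1) come first. Remaining ties are broken by process name.

***Word Size.*** The algorithms use wide objects only because counters and indices grow. After $N$ operations, every counter is at most $12N$. Hence $w$-bit words suffice throughout if $w\ge12\log n$, $N\le2^{w/4}$, and stored values fit in a word. Since scans take $O(n)$ steps, the remark after Theorem 6 shows that the update time is optimal in this bounded setting too.

## A Proofs for Section 4

### A.1 Proof of Lemma 4

Call a process or object *$j$-clean* if its label under $A'_j$ does not contain $x$. Labels only grow, so anything $j$-clean is $i$-clean for all $i\le j$. The processes in $P$ are $j$-clean for every $j\le r$. A configuration is *$j$-good* if it agrees with $C_j$ on all $j$-clean processes and objects.

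Let $\beta_j$ consist of the substitute blocks of round $j$ for $x$, one for each $j$-clean object. The objects and processes it involves are all $(j-1)$-clean. So from any $(j-1)$-good configuration, $\beta_j$ performs the same steps, with the same responses, as it does from $C_{j-1}$.

The resulting configuration is $j$-good. For objects, this follows from (S2). A $j$-clean process is either inactive in round $j$, or by (S1) belongs to $Q_R$ for a $j$-clean $R$, in which case (S2) applies.

Define $D_j=C_j\beta_{j+1}\cdots\beta_r$, so $D_r=C_r$. In the execution leading to $D_0$, each step of $\beta_j$ is taken by a process $p$ in the state it has in $C_{j-1}$. The step belongs to $p$'s current operation, which is in $A_j(p)$, whereas $x\notin A_j(p)$. Thus $x$ has not been invoked in $D_0$. It remains to show that $D_j\sim_P D_{j-1}$.

Let $\sigma=\beta_{j+1}\cdots\beta_r$. From every $j$-good configuration, $\sigma$ performs the same steps, and these involve only $j$-clean processes and objects. Write round $j$ as $\gamma\delta$, where $\gamma$ contains the blocks on $j$-clean objects and $\delta$ contains the rest.

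By (S1), no process or object involved in $\delta$ is $j$-clean. So $\delta$ commutes with $\sigma$ and contains no process of $P$. Using (E1) once for each step of $\delta$,

$$D_j=C_{j-1}\gamma\delta\sigma=C_{j-1}\gamma\sigma\delta\ \sim_P\ C_{j-1}\gamma\sigma .$$

The configurations $C_{j-1}\gamma$ and $C_{j-1}\beta_j$ are both $j$-good. They also have the same memory, since neither $\gamma$ nor $\beta_j$ touches an object that is not $j$-clean. After $\sigma$, they still have the same memory and agree on $P$. By (E2),

$$C_{j-1}\gamma\sigma\ \sim_P\ C_{j-1}\beta_j\sigma=D_{j-1}. \qquad ∎$$

### A.2 Proof of Lemma 5

We first construct a single round. Given positive weights $\omega(x)$ on operations, the weight of a set is the sum of the weights of its members.

**Lemma 12.** *Fix a configuration, its active processes, at most one designated process, and a labeling $A$ whose labels all have weight at most 1. There is a sound round in which the designated process and at least half of the other active processes move, and after which every label has weight at most $\lambda/2$.*

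*Proof.* Inactive processes, and objects with $Q_R=\emptyset$, keep their labels. For the other objects we will have $A'(R)\subseteq A'(p)$ for all $p\in Q_R$, so (S1) holds.

***Wide objects.*** Suppose $R$ holds $v$. We schedule all of $Q_R$, in three groups:

1. the reads, and the CASes that would leave $v$ unchanged;
2. the remaining CASes, of which only the first succeeds;
3. the writes and swaps.

The *setters* are the first member of group 2 and all members of group 3. Let $\ell$ be the last setter, and let $\mathrm{prev}(p)$ be the last setter before $p$. Taking the label of a nonexistent setter to be empty, define

$$A'(R)=A(R)\cup A(\ell),\qquad A'(p)=A(p)\cup A'(R)\cup A(\mathrm{prev}(p)).$$

These sets have weight at most 4.

For $x\notin A'(R)$, form the substitute by deleting each $p$ with $x\in A(p)$. Any setter that remains stores the same value as before. Now let $x\notin A'(p)$, so that $p$ remains. If $\mathrm{prev}(p)$ exists, it remains too. Any steps between it and $p$ are CASes of group 2 following the successful one, and they fail again. If $\mathrm{prev}(p)$ does not exist, only members of group 1 precede $p$. Either way, $p$ finds the same value as before. The same argument, applied to $\ell$, shows that the final value is unchanged. This proves (S2) and completes the proof for the CAS model.

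***$w$-bit objects.*** For each such $R$, place the members of $Q_R$ at the leaves of a balanced binary tree. These trees have at most $2n$ nodes in total, and height at most $\lceil\log n\rceil\le w$.

Let $I$ be a node of the tree of $R$, and let $s,s'$ be states of $R$. A *route* for $(I,s,s')$ is a subsequence of the leaves below $I$ whose pending steps take $R$ from $s$ to $s'$. For each triple that has a route, define

$$U(I,s,s')=\{x : \text{every route for } (I,s,s') \text{ contains some } p \text{ with } x\in A(p)\}.$$

There are at most $2n\cdot2^{2w}\le2^{3w+1}$ such sets.

Form a random set $Z$ by including each operation $x$ in the label of an active process independently, with probability $\omega(x)/8$. Call $p$ *held* if $A(p)\cap Z\ne\emptyset$. Each active process is held with probability at most $1/8$. There are three bad events.

- The designated process is held. This has probability at most $1/8$.
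- More than half of the other active processes are held. By Markov's inequality, this has probability at most $1/4$.
- Some $U(I,s,s')$ of weight greater than $32w$ is disjoint from $Z$. A fixed set $U$ is disjoint from $Z$ with probability at most $e^{-\omega(U)/8}$. So this event has probability at most $2^{3w+1}e^{-4w}\le1/2$.

Fix a $Z$ for which none of them occurs. Let $\alpha_R$ consist of the leaves that are not held, from left to right.

For a node $I$, let $U_I=U(I,s,s')$, where $s$ and $s'$ are the states of $R$ before and after the part of $\alpha_R$ below $I$. That part is a route in which no process is aware of a member of $Z$. Hence $U_I\cap Z=\emptyset$, and so $\omega(U_I)\le32w$. Define

$$A'(R)=A(R)\cup U_{\mathrm{root}},\qquad A'(p)=A(p)\cup A'(R)\cup\bigcup_I U_I,$$

where $I$ ranges over the siblings of the nodes on the path from leaf $p$ to the root. These sets have weight at most $2+32w(w+1)\le66w^2=\lambda/2$.

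To check (S2), let $x\notin A'(R)$, and let $K$ be the set of leaves $p$ with $x\notin A'(p)$. If $K$ is empty, take a route for the root's triple in which no process is aware of $x$. One exists because $x\notin U_{\mathrm{root}}$.

Otherwise, consider the maximal subtrees that contain no leaf of $K$. The root $I$ of each is the sibling of a node on the path from some leaf of $K$, so $x\notin U_I$. Replace the part of $\alpha_R$ below each such $I$ by a route between the same two states in which no process is aware of $x$. Each leaf of $K$ moves exactly if it did in $\alpha_R$.

The state of $R$ is then unchanged at both ends of each replaced part. So each member of $K$ that moves gets the same response as before, and $R$ ends in the same state. No process $p$ in the new block has $x\in A(p)$. ∎

*Proof of Lemma 5.* Start with empty labels, and add each operation to its process's label when it is born. In round $j$, give an operation born in round $b$ the weight $\frac12\lambda^{b-j}$.

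We claim that every label has weight at most 1 at the start of each round. This holds for round 1. If it holds for round $j$, Lemma 12 gives a round after which labels have weight at most $\lambda/2$. Passing to round $j+1$ divides all weights by $\lambda$, and a newly born operation adds $1/2$. This proves the claim and part (1).

For part (2), an operation born in round $j-k+1$ or later has weight at least $\frac12\lambda^{1-k}$ in round $j$. A label of weight at most $\lambda/2$ contains at most $\lambda^k$ of them. ∎

## B Detailed Proof of Correctness of the Implementation

### B.1 The Clock Tree

Fix an internal node $u$. Its counter grows by one at a time, and reaches $v$ only after `Log[v]` is written. When a refresh ends, the counter is larger than it was when the refresh began.

**Lemma 13.** *Each written entry `Log[v]` encodes integers $g_c(v)$ as described in Section 6. For $v>0$, we have $g_c(v)-g_c(v-1)\in\{0,1\}$, and slot $g_c(v)$ of $c$ is filled before `Log[v]` is written. Moreover, `index(u,v,c)` returns $g_c(v)$.*

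*Proof.* We use induction over the execution. In `index`, $b$ is the value of $g_c$ at a version fewer than $d$ before $v$. So $g_c(v)\in[b,b+d)$, and its residue modulo $2d$ identifies it.

Consider a refresh that reads $v$. Every bit of $F$ has the form $\mathrm{bit}(c,g_c(v)+1)$. We claim that slot $g_c(v)+1$ of $c$ is filled by the time this bit enters $F$. On Line 9 this is checked directly.

A bit obtained on Line 7 was set on Line 18, as $\mathrm{bit}(c,j)$, by a push that had made sure slot $j$ was filled. That push read a version $v'$ on Line 16 with $g_c(v')=j-1$. Also $\lfloor v/d\rfloor-\lfloor v'/d\rfloor\in\{0,1\}$. Therefore

$$|g_c(v)+1-j|\le|v-v'|<2d.$$

Since $g_c(v)+1\equiv j \pmod{2d}$, the two are equal, which proves the claim.

Line 10 advances by one exactly those children that have a bit in $F$. If the child of Line 8 got its bit on Line 7, the claim shows that the test on Line 9 succeeds. So the `full` field is also correct. ∎

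A process fills slot $j$ of $c$ only after seeing a version of $u$ that selects slot $j-1$, and it reads $c$.`cur` after that. So the filled slots of $c$ hold a nondecreasing sequence of past values of $c$.`cur`.

**Lemma 14.** *When `push(c)` ends, the slot of $c$ selected by the current version of $u$ holds at least the value that $c$.`cur` had when the push began.*

*Proof.* We first show that each iteration ends with $g_c(u.\mathtt{cur})\ge j$. This is immediate if the test on Line 17 fails. Otherwise $g_c(v)=j-1$, and slot $j$ was filled before Line 16. Let $v_1\ge v$ be the value of $u$.`cur` just before Line 19. After Line 19, the counter is at least $v_1+3$.

*Case 1: $v_1\ge v+d-2$.* The counter reaches $v+d+1$. Some $v^*\in\{v+2,\dots,v+d+1\}$ is congruent to $\mathrm{pos}(c)$ modulo $d$. The refresh that wrote `Log[v*]` read $v^*-1>v$ from the counter, so it did so after our Line 16. Either $g_c(v^*-1)\ge j$ already, or that refresh found slot $j$ filled on Line 9. Thus $g_c(v^*)\ge j$. When $d=2$ this case always applies, so Line 18 is not needed.

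*Case 2: $v_1<v+d-2$.* The refresh that wrote the entry for version $v_1+2$ read $v_1+1$ from the counter, so it did so after our Line 18. Since $v<v_1+1<v+d$, it read one of the two words in which we set $\mathrm{bit}(c,j)$. Either $g_c(v_1+1)\ge j$ already, or that bit entered $F$. Thus $g_c(v_1+2)\ge j$.

It follows that the two iterations use slots $j_1<j_2$. The process that filled slot $j_2$ had read a version of $u$ with $g_c=j_2-1\ge j_1$. That version is later than the one read on Line 14 of our first iteration. So that process read $c$.`cur` after our push began. The lemma follows because the slots are nondecreasing. ∎

*Proof of Lemma 11.* By Lemma 13, `count(ts,p)` reads only write-once locations that were written by the time the root's counter became $ts$. At each level, it applies a nondecreasing map from versions of a node to versions that its child had already reached. This gives part (1). For part (2), apply Lemma 14 at each level from the leaf upward, and use the monotonicity of these maps. ∎

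### B.2 Proof of Theorem 10

The routines `index`, `refresh` and `push` take $O(1)$ steps. So `propagate`, `count` and `commit` take $O(h)$ steps.

***The snapshot object.*** Linearize the $k$-th update of $p$ at the first step after which `count(root.cur,p)` $\ge k$, breaking ties by process name. By Lemma 11, this step comes after the update writes its value and before it returns. Linearize a scan at its read of the root's counter. It returns, for each process, the value of the last update linearized before that read, and its traversal visits $O(n)$ nodes.

Whether an operation is linearized at a step, and with what response, depends only on the execution up to that step. So the linearization has the prefix property.

***The versioned CAS object.*** Only installed nodes are passed to `commit`. Hence the leaf counter of $p$ reaches $k$ only after $p$ installs its $k$-th node. By Lemma 11(1), a node becomes committed only after it is installed, and it stays committed.

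By induction on $k$, the leaf counter is at least $k-1$ when $p$'s $k$-th node is installed, and so it is at least $k$ after Line 26 is executed for that node. By Lemma 11(2), `done` is set only on committed nodes, and `commit(x)` returns only when $x$ is committed. Line 30 then ensures that a node is committed before the next one is installed. In particular, only the head of a list can be uncommitted.

Define the value of an object to be the value in its newest committed node. We check each type of linearization point.

**(L1)** Node $y$ is committed after its installation and before the operation returns. At that step, the object's value changes from `old` to `new`. No other step changes the value.

**(L2)** The point lies within the operation, because the operation calls `commit(x)`. At that point $x$ is both committed and the head of the list. So the object's value is `x.val`, and the response is correct.

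**(L3)** The operation read $x$ before $y$ was installed. Its CAS on Line 34 fails whenever it is executed, since `VHead` never returns to $x$. It cannot return before $y$ is committed, because Line 35 commits $y$ or a later node. At its linearization point the value is `y.val`, which differs from `x.val` = `old` by Lines 31 and 32 of the installing operation. So returning false is correct.

**(L4)** The test on Line 39 fails exactly for the nodes that were committed when the root's counter was $ts$. All of them were installed before Line 38 was executed. So `readSnapshot` returns the value the object had at the `takeSnapshot`. It skips at most $k+1$ nodes, at a cost of $O(h)$ reads each.

Finally, the operations linearized at a step, their order and their responses are all determined by the execution up to that step. In (L2) and (L3) they depend only on the operation's arguments, on immutable fields of a node it has already read, and on installations that have already happened. Extending an execution therefore only appends to its linearization, and the implementation is strongly linearizable. ∎
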